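# Cournot Firms with Gaussian Signals Learn at the Rate of Accelerated Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic Bayesian agents with conditionally independent Gaussian signals repeatedly play the linear equilibrium of a symmetric quadratic game and observe their neighbors' actions. Eksin, Molavi, Ribeiro and Jadbabaie observed numerically that play reaches the complete information equilibrium in a time of the order of the network's diameter $\Delta$. This paper determines the worst-case speed of the Cournot game up to logarithmic factors. On every connected undirected network, $N$ firms with comparable noise variances reach relative accuracy $\varepsilon$ in $O(\sqrt\tau\log(N/\varepsilon))$ stages, where $\tau$ is the relaxation time of the fastest mixing Markov chain. This confirms the diameter law, in approximate form, on bounded degree expanders and, up to a logarithm, on vertex-transitive graphs. For a suitable Gaussian prior the bound is nearly attained at diameter two. We also exhibit networks with identically distributed signals on which Cournot firms learn in $O(\log N)$ stages, while agents who coordinate, or who merely estimate the state, need more than $N^{1/16}$.

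## I. Introduction

A firm that sees the output of a few competitors learns something about what they know of demand. Its next output passes this on to other firms, mixed with its own information and its forecast of their behavior. No firm is trying to spread information, so it is unclear how long the market needs before it acts as if all information had been pooled.

Eksin, Molavi, Ribeiro and Jadbabaie [1] made this process computable for Gaussian signals and quadratic payoffs through their Quadratic Network Game (QNG) filter. In their simulations of a Cournot game and a coordination game, play reached the complete information equilibrium in $O(\Delta)$ stages. They did not prove a convergence rate.

The closest rigorous results concern games without payoff externalities. Gaussian agents who announce their estimates aggregate all information within $N^2$ stages [2]. Mossel, Olsman and Tamuz [3] improved this to $2N\Delta$, and to $\Delta$ on trees and distance-transitive graphs. Rates are also known for approximate agreement [4] and for networks in which each agent acts once [5], [6], where overlapping sources can slow learning severely [6]. With payoff externalities, asymptotic consensus holds in symmetric supermodular games [7], which do not include the Cournot game. We know of no earlier bound on the rate at which equilibrium errors decay in either game of [1].

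Section II sets up the model and describes equilibrium as the minimization of an energy, following Radner [8] and Ui [9]. In the Cournot game this energy penalizes errors in total output heavily, which reflects the known accuracy of total output in large static markets [10], [11]. Our main observation is that this turns learning into a distributed averaging problem. Section III proves that equilibrium play solves it at the square root rate that accelerated gossip algorithms [12] achieve by design (Theorem 1). The theorem covers all symmetric games with a strictly concave potential, with constants that depend on the strength of competition and the ratio of the noise variances.

Section IV derives diameter bounds for the Cournot game. It also shows that, for a prior as precise as the pooled signals, the rate $\sqrt\tau$ cannot be improved beyond logarithms even at diameter two (Theorem 2). Section V shows that competition is responsible for the speed. Under the flat prior and identical noise variances simulated in [1], there are networks on which the coordination game is exponentially slower than the Cournot game (Theorem 3).

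**Notation.** A bar denotes an average over agents, as in $\bar e=N^{-1}\sum_i e_i$. The Euclidean and operator norms are written $\|\cdot\|$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

## II. Symmetric Gaussian Quadratic Games

The agents are the $N\ge2$ nodes of a connected undirected graph $G=(V,E)$, and $n(i)$ is the neighborhood of $i$. Agent $i$ receives a signal $x_i$, equal to the state $\theta$ plus independent Gaussian noise of variance $c_i>0$. Let $\chi=\max_{i\in V}c_i/\min_{i\in V}c_i$. The prior is either flat, as in the initialization of the QNG filter, or $\mathcal N(x_0,c_0)$. In the second case we treat $x_0$ as one more signal, known to everyone.

At stages $t=0,1,\dots$ each agent takes an action $a_i(t)\in\mathbb R$, knowing its signal and its neighbors' earlier actions. It maximizes the current expected value of

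$$u_i=-\tfrac12a_i^2+\beta a_i\sum_{j\ne i}a_j+\delta a_i\theta,\qquad \delta\neq0,\quad -1<\beta<\tfrac1{N-1}.$$

Define the normalized actions and the *competition index* by

$$b_i=\frac{1-(N-1)\beta}{\delta}\,a_i,\qquad \omega=\frac{1-(N-1)\beta}{1+\beta}>0 .$$

The first order conditions of a Bayesian Nash equilibrium then read

$$b_i(t)=\mathbb E_{i,t}[y_t],\qquad y_t:=\omega\hat\theta+(1-\omega)\bar b(t), \tag{1}$$

where $\hat\theta=v^*\sum_kx_k/c_k$ and $v^*=(\sum_k1/c_k)^{-1}$ are the mean and variance of $\theta$ given all signals. Under complete information $b_i=\hat\theta$ for every $i$.

The Cournot profit $(\theta-\sum_ja_j)a_i$ corresponds to $\beta=-1/2$, so that $\omega=N+1$. We impose no sign constraint on quantities. The scalar coordination game of [1] with weight $\lambda\in[0,1)$ has $\beta=\lambda/(N-1)$, so that $(1-\lambda)/2\le\omega\le1$. The case $\lambda=0$ is pure estimation.

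### A. Linear equilibria and learning time

For linear combinations $u=\sum_ku[k]x_k$ of the signals, let $\langle u,v\rangle=\sum_kc_ku[k]v[k]$ and $|u|^2=\langle u,u\rangle$. Call $u$ *unbiased* if its coefficients sum to one, and a *contrast* if they sum to zero. Contrasts depend only on the noise, their inner product is their covariance, and they are orthogonal to $\hat\theta$.

Under linear strategies, the information of agent $i$ at stage $t$ consists of $x_i$ and a space $Z_{i,t}$ of observed contrasts, which grows with $t$. Its conditional expectation of any contrast is the orthogonal projection onto $Z_{i,t}$.

For a profile of contrasts $e=(e_i)_{i\in V}$ define

$$d_i=e_i-\bar e,\qquad f_i=d_i+\omega\bar e,\qquad \mathcal E(e)=\frac1N\sum_i|d_i|^2+\omega|\bar e|^2 .$$

The equilibrium errors are $e_i(t)=b_i(t)-\hat\theta$, and their energy is $\mathcal E_t=\mathcal E(e(t))$.

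**Lemma 1.** *Each stage has a unique linear equilibrium. Its error minimizes $\mathcal E$ over the feasible set $\{e: e_i\in x_i-\hat\theta+Z_{i,t}\text{ for all }i\}$ and satisfies*

$$f_i(t)\perp Z_{i,t}\quad\text{for all } i. \tag{2}$$

*From stage 1 on, every agent knows its neighbors' signals.*

*Proof.* Conditional expectation preserves coefficient sums. The sums $\sigma_i$ of a solution of (1) therefore obey $\sigma_i=\omega+(1-\omega)\bar\sigma$, which forces $\sigma_i=1$. Thus $e(t)$ is feasible. Since $b_i(t)-y_t=f_i(t)$, equation (1) is then equivalent to (2). The derivative of $\mathcal E$ in a direction $z$ is $\frac2N\sum_i\langle f_i,z_i\rangle$, so (2) characterizes the unique minimizer of this strictly convex function.

With a flat prior $b_j(0)=x_j$. Otherwise $b_j(0)=x_0+g_j(x_j-x_0)$, and (2) becomes

$$\big[c_0+c_j(1+(\omega-1)/N)\big]g_j=c_0\big[\omega+(1-\omega)\bar g\big].$$

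The bracket on the left is positive. If one $g_j$ vanished then all would, and the right side would be $c_0\omega\neq0$. Hence $b_j(0)$ reveals $x_j$. ∎

In particular, $\mathcal E_t$ is nonincreasing, and the equilibrium respects every automorphism of $G$ that preserves the variances.

For $0<\varepsilon<1$ define the *learning time*

$$T(\varepsilon)=\min\{T:\ |e_i(t)|^2\le\varepsilon v^*\text{ for all }i\in V\text{ and }t\ge T\}.$$

From this stage on, every action is close to its complete information value, and every agent's posterior variance is at most $(1+\varepsilon)v^*$.

## III. Propagation of Equilibrium Errors

Let $\tau$ be the least number for which there are symmetric edge weights $W_{ij}\ge0$, with $\sum_{j\in n(i)}W_{ij}\le1$, such that

$$\sum_i(g_i-\bar g)^2\le\tau\sum_{\{i,j\}\in E}W_{ij}(g_i-g_j)^2\quad\text{for all }g\in\mathbb R^V. \tag{3}$$

This is the inverse of the best spectral gap of a symmetric Markov chain on $G$ [13], [14]. The weights appear only in the analysis. Applied coordinatewise, (3) also holds for vector valued $g$. We measure disagreement by

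$$Q(e,e')=\frac1N\sum_{\{i,j\}\in E}W_{ij}\langle e_i-e_j,\,e_i'-e_j'\rangle,\qquad Q(e)=Q(e,e).$$

The bound on the row sums of $W$ gives $Q(e)\le\frac2N\sum_i|d_i|^2\le2\mathcal E(e)$.

We first show that disagreements at different stages are orthogonal, so that their time average is small. This is a strategic form of the unpredictability of disagreement [15]. It plays the role of the orthogonality of residuals in conjugate gradient methods [16], [17].

**Lemma 2.** *Let $m\ge1$ and $v=\frac1{m+1}\sum_{s=r}^{r+m}e(s)$. Then $\mathcal E(v)\ge\mathcal E_{r+m}$ and $Q(v)\le2\mathcal E_r/(m+1)^2$.*

*Proof.* The profile $v$ is feasible at stage $r+m$, which gives the first claim.

For $s<t$, the contrast $z_i=\sum_{j\in n(i)}W_{ij}(e_i(s)-e_j(s))$ belongs to $Z_{i,t}$. Moreover $\sum_iz_i=0$, and $f_i(t)-e_i(t)$ does not depend on $i$. By (2),

$$0=\frac1N\sum_i\langle f_i(t),z_i\rangle=\frac1N\sum_i\langle e_i(t),z_i\rangle=Q(e(t),e(s)).$$

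Since $e(s+1)$ minimizes $\mathcal E$ on an affine space containing $e(s)$, Pythagoras' theorem gives

$$Q(e(s))+Q(e(s+1))=Q\big(e(s)-e(s+1)\big)\le2\mathcal E\big(e(s)-e(s+1)\big)=2(\mathcal E_s-\mathcal E_{s+1}).$$

Summing over $r\le s<r+m$ and using orthogonality again,

$$(m+1)^2Q(v)=\sum_{s=r}^{r+m}Q(e(s))\le2\mathcal E_r.\qquad∎$$

Small disagreement still leaves room for an error that all agents share. The next lemma bounds the shared error, and it is here that competition matters.

**Lemma 3.** *Let $e$ be a profile of contrasts with $f_i\perp Z_{i,1}$ for all $i$. Then*

$$\mathcal E(e)\le\Lambda\,Q(e),\qquad \Lambda:=\tau\Big(1+\frac{4\chi N}{\omega}\Big).$$

*Proof.* Write $Q=Q(e)$ and $\ell_i=\langle f_i,x_i\rangle$. By Lemma 1, $\langle f_i,x_k\rangle=\ell_i$ for $k\in n(i)$, and also for $k=0$ if the prior is proper. On an edge $\{i,j\}$ we thus have

$$\ell_i-\ell_j=\langle f_i-f_j,x_i\rangle=\langle e_i-e_j,x_i\rangle .$$

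Two applications of (3) give

$$\sum_{k\in V}(\ell_k-\bar\ell)^2\le\tau NQ\max_{i\in V}c_i,\qquad \sum_{k\in V}|d_k|^2\le\tau NQ .$$

Put $g_k=\langle\bar f,x_k\rangle-\bar\ell$. Then $g_0=0$ if the prior is proper. For $k\in V$, the identity $\bar f=f_k-d_k$ gives $g_k=(\ell_k-\bar\ell)-\langle d_k,x_k\rangle$. By the triangle inequality,

$$\Big(\sum_kg_k^2/c_k\Big)^{1/2}\le\sqrt{\chi\tau NQ}+\sqrt{\tau NQ}\le2\sqrt{\chi\tau NQ}.$$

The coefficients of $\bar f$ sum to zero, so

$$|\bar f|^2=\sum_k\bar f[k]\langle\bar f,x_k\rangle=\sum_k\bar f[k]g_k\le2|\bar f|\sqrt{\chi\tau NQ}.$$

As $\bar f=\omega\bar e$, we obtain $\omega|\bar e|^2\le4\chi\tau NQ/\omega$. Adding $\frac1N\sum_k|d_k|^2\le\tau Q$ completes the proof. ∎

The hypothesis of Lemma 3 is linear in $e$, so it also holds for the time average in Lemma 2. This yields the main result.

**Theorem 1.** *Consider a game of Section II on any connected undirected network, with a flat or Gaussian prior. Let $m=\lceil\sqrt{8\Lambda}\,\rceil$. Then $\mathcal E_{r+m}\le\mathcal E_r/4$ for every $r\ge1$, and*

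$$T(\varepsilon)\le1+m\left\lceil\log_4\frac{2\chi(N+\omega)(N+1/\omega)}{\varepsilon}\right\rceil .$$

*In the Cournot game, $T(\varepsilon)\lesssim\sqrt{\chi\tau}\,\log(\chi N/\varepsilon)$.*

*Proof.* Lemmas 2 and 3 give

$$\mathcal E_{r+m}\le\mathcal E(v)\le\Lambda Q(v)\le\frac{2\Lambda\mathcal E_r}{(m+1)^2}\le\frac{\mathcal E_r}4.$$

The profile $b_i=x_i$ is feasible at stage 0, so $\mathcal E_0\le(1+\omega/N)\max_{i\in V}c_i$. With a proper prior the profile $b_i=x_0$ is feasible too, so $\mathcal E_0\le\omega c_0$. In either case

$$\mathcal E_1/v^*\le\mathcal E_0\sum_k1/c_k\le\omega+\chi(N+\omega)\le2\chi(N+\omega).$$

Finally, the Cauchy–Schwarz inequality gives $|e_i|^2\le(|d_i|+|\bar e|)^2\le(N+1/\omega)\mathcal E(e)$. These three estimates prove the bound on $T(\varepsilon)$. For $\omega=N+1$ we have $\Lambda\le5\chi\tau$. ∎

**Remark 1.** Every fixed $\beta\in(-1,0)$ gives $\omega\ge|\beta|N$. The same rate, with a constant depending on $\beta$, therefore holds for differentiated products or quadratic production costs.

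## IV. Cournot Competition

### A. Learning on well connected networks

Theorem 1 converts estimates of $\tau$ into learning times. Let $\Phi=\min_{0<\#S\le N/2}\#\partial S/\#S$ be the vertex expansion of $G$, where $\partial S$ is the set of nodes outside $S$ with a neighbor in $S$.

**Corollary 1.** *In the Cournot game with bounded $\chi$:*

1. *On every connected network, $T(\varepsilon)=O\big(\min\{\sqrt{N\Delta},\ \Phi^{-1}\sqrt{\log N}\}\log(N/\varepsilon)\big)$.*
2. *On lines and vertex-transitive networks, $T(\varepsilon)=O(\Delta\log(N/\varepsilon))$.*
3. *On networks with bounded $\tau$, $T(\varepsilon)=O(\log(N/\varepsilon))$. For bounded degree expanders and $\varepsilon\ge N^{-O(1)}$, this is $O(\Delta)$.*

*With a flat prior, $T(\varepsilon)\ge\Delta/2$ on every network.*

*Proof.* Theorem A of [14] gives $\tau\lesssim\Phi^{-2}\log N$. For the other estimates we use the path method [18]. Join two independent uniform nodes by a uniformly chosen shortest path. Let $\pi_{ij}$ be the probability that the path uses $\{i,j\}$, and let $B=\max_i\sum_j\pi_{ij}$. Cauchy–Schwarz along the path gives

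$$\frac1N\sum_i(g_i-\bar g)^2\le\frac\Delta2\sum_{\{i,j\}\in E}\pi_{ij}(g_i-g_j)^2 .$$

Taking $W=\pi/B$ shows that $\tau\le N\Delta B/2$. Always $B\le2$, and $B\le2\Delta/N$ on a vertex-transitive graph. Claims 1–3 follow, since $N=\Delta+1$ on a line and $\Delta=\Omega(\log N)$ when degrees are bounded.

With a flat prior, $b_i(t)$ involves only signals within distance $t$ of $i$. If $t<\Delta/2$, two such balls are disjoint, so one holds at most half of the total precision. Its center has $|e_i(t)|^2=|b_i(t)|^2-v^*\ge v^*$. ∎

### B. Learning through a bottleneck

Suppose that some *hubs* are adjacent to everyone. In pure estimation they announce $\hat\theta$ at stage 1, and learning ends at stage 2. In the Cournot game they play $y_t$, which discounts information that many competitors already act on. If the other firms form cliques of different sizes, the signals of the largest cliques are masked by those of smaller ones. Each stage then removes the mask roughly as one more degree of a polynomial approximation would.

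The operator in this approximation changes as firms learn. Following the idea of backward error analysis for conjugate gradients [19], we absorb the changes into a single perturbation and apply the next lemma. For an integer $k$, set

$$L=\lceil\log k\rceil,\quad j'=\max(j,1),\quad \alpha_0=1/L,\quad \alpha_j=j^2\ \ (1\le j\le k),\quad A=\operatorname{diag}(\alpha_0,\dots,\alpha_k).$$

**Lemma 4.** *There are absolute constants $\eta,\gamma\in(0,1)$ such that the following holds for all large $k$. Let $\vartheta\in\mathbb R^{k+1}$ have positive entries with $\frac12\le\vartheta_j^2\alpha_j/(\Theta j')\le2$ for some $\Theta>0$. Let $\Psi$ be a real matrix whose row $j$ has norm at most $\eta/(Lj')$, and put $\hat A=(I+\Psi)^{-1}A$. Then*

$$\|p(\hat A)\vartheta\|\ge\gamma\|\vartheta\|$$

*for every polynomial $p$ of degree at most $k$ with $p(0)=1$.*

*Proof.* See Appendix A. ∎

From now on let $\varepsilon_0=\gamma^2/32$.

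**Theorem 2.** *There are arbitrarily large networks of diameter two on which the Cournot game with unit noise variances and prior $\mathcal N(0,1/N)$ has*

$$T(\varepsilon_0)\gtrsim\frac{N^{1/3}}{\log N}\gtrsim\frac{\sqrt\tau}{\log N}.$$

*Proof.* See Appendix B. ∎

On these networks Theorem 1 is thus tight within a factor $O(\log^2N)$, and no function of the diameter bounds the learning time.

**Remark 2.** The proof applies unchanged under a flat prior if the prior's precision is instead divided equally among the hubs. So the diameter law also fails in the flat prior model of [1] when noise variances may differ.

## V. Coordination Game

For the coordination game with fixed $\lambda$ and bounded $\chi$, Theorem 1 gives $T(\varepsilon)=O(\sqrt{N\tau}\log(N/\varepsilon))$. The additional power of $N$ reflects how little a shared error costs the agents. The next result shows that some such power is unavoidable.

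**Theorem 3.** *Take a flat prior and unit noise variances. There are arbitrarily large networks with $\Delta\le3$ and $\tau\le6$ on which:*

1. *the Cournot game has $T(\varepsilon)\lesssim\log(N/\varepsilon)$;*
2. *for each fixed $\lambda\in[0,1)$ and all large enough $N$, the coordination game has $T(\varepsilon_0)>N^{1/16}$.*

*Proof.* See Appendix C. ∎

The two statements concern the same network and the same signals. Since $\lambda=0$ is allowed, competing firms can learn exponentially faster than agents who honestly announce their best estimates.

## VI. Conclusion

With Gaussian signals of comparable precision, myopic Cournot firms learn in $\sqrt\tau$ stages or fewer, up to logarithms, and this is the correct worst-case rate over networks and Gaussian priors. The diameter law holds approximately when $\tau$ is at most of order $\Delta^2$, and it fails in general for both games of [1].

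Our upper bounds concern approximate convergence in symmetric games. We have not determined the exact stopping time, or whether Theorem 2 has an analogue with a flat prior and equal variances. For the coordination game with bounded $\tau$ and $\chi$, the worst-case exponent of $N$ lies between $1/16$ and $1/2$.

## Appendix A: Proof of Lemma 4

Scale so that $\Theta=1$. Then $\vartheta_j\asymp j^{-1/2}$ for $j\ge1$, and $\vartheta_0\asymp\|\vartheta\|\asymp\sqrt L$. Take $\eta$ small and put $\kappa=2\eta/L$. The Frobenius norm of $\Psi$ is at most $\kappa\le1/32$. Define

$$B=A(I+\Psi)^{-1}=A+F,\qquad\vartheta'=(I+\Psi)\vartheta,\qquad\rho=p(B)\vartheta'=(I+\Psi)p(\hat A)\vartheta .$$

It suffices to prove $\|\rho\|\gtrsim\sqrt L$. Row $j$ of $F=-A\Psi(I+\Psi)^{-1}$ has norm at most $\kappa j'$. Also $|\vartheta_j'-\vartheta_j|\le\eta\|\vartheta\|/(Lj')\le\vartheta_j/4$.

*Eigenvalues.* If $|z-\alpha_j|\le j'/8$ and $i\ne j$, then $|z-\alpha_i|\ge|i-j|(i'+j')/8$. These discs are therefore disjoint, and on the $j$th disc

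$$\sum_{i\ne j}\frac{(\kappa i')^2}{|z-\alpha_i|^2}\le\frac{64\pi^2\kappa^2}{3}\le\frac14. \tag{4}$$

On its boundary $(A-z)^{-1}F$ has Frobenius norm less than one, so $A+sF$ has no eigenvalue there for $0\le s\le1$. Hence $B$ has exactly one eigenvalue $\mu_j$ in the disc, and it is real.

Let $l$ be a left eigenvector for $\mu_j$ and put $g=F^Tl$, so that $(\mu_j-\alpha_i)l_i=g_i$. By (4) and Cauchy–Schwarz,

$$\|g\|\le\sum_i\kappa i'|l_i|\le\kappa j'|l_j|+\|g\|/2 .$$

Thus $l_j\neq0$. Normalizing $l_j=1$ gives $\|g\|\le2\kappa j'$, and so

$$|\mu_j-\alpha_j|\le2\kappa j',\qquad|l_i|\le\frac{16\kappa}{|i-j|}\ \ (i\ne j),\qquad\|l\|\le2 .$$

Splitting the sum at $i=j/2$ shows that $\sum_{i\ne j}\vartheta_i/|i-j|\lesssim L/\sqrt{j'}$. Since $\kappa L=2\eta$ is small, $l^T\vartheta'\ge\vartheta_j/2$. From $l^T\rho=p(\mu_j)\,l^T\vartheta'$ we conclude that

$$|p(\mu_j)|\le4\|\rho\|/\vartheta_j. \tag{5}$$

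*Interpolation.* Lagrange's formula gives

$$1=p(0)=\sum_{j=0}^kp(\mu_j)\prod_{i\ne j}\frac{\mu_i}{\mu_i-\mu_j}.$$

We have $|\mu_0|\le2/L$ and $\mu_i\ge7i^2/8$ for $i\ge1$, so the product for $j=0$ is $O(1)$. For $j\ge1$, the factor $i=0$ is $O(1/(Lj^2))$. Every other factor has modulus at most

$$\frac{i^2}{|i^2-j^2|}\cdot\frac{1+2\kappa/i}{1-2\kappa/|i-j|}.$$

The second fractions multiply to $e^{O(\kappa L)}=O(1)$. The first multiply to $2(k!)^2/((k-j)!\,(k+j)!)\le2$. With (5),

$$1\lesssim\|\rho\|\Big(L^{-1/2}+L^{-1}\sum_{j\ge1}j^{-3/2}\Big)\lesssim\|\rho\|/\sqrt L .\qquad∎$$

## Appendix B: Proof of Theorem 2

*The network.* Fix $K=\lceil5/\eta\rceil$. For large $k$ and $0\le j\le k$, set

$$h=KLk,\qquad R=4hk^2,\qquad n_j=KLj',\qquad m_j=\lceil R/\alpha_j\rceil-h-1 .$$

Take $n_j$ disjoint cliques of size $m_j$, called cliques of type $j$, and add $h$ hubs adjacent to all other nodes. Put $\vartheta_j=\sqrt{n_jm_j}$. Since $R/(2\alpha_j)\le m_j\le R/\alpha_j$, Lemma 4 applies to $\vartheta$ with $\Theta=KLR$. Moreover $N=h+\|\vartheta\|^2\asymp k^3L^3$ and $\|\vartheta\|^2\ge N/2$.

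Give weight $1/N$ to every edge that meets a hub. For each hub $i$ we have $\sum_j(g_j-g_i)^2\ge\sum_j(g_j-\bar g)^2$. Summing over hubs gives $\tau\le2N/h\lesssim k^2L^2$. It remains to prove $T(\varepsilon_0)>k$.

*Coordinates.* Let $X$ be the precision weighted mean of $x_0$ and the hub signals. It is known to everyone from stage 1 on, and $|X|^2=1/(N+h)$. For a clique $g$ of type $j$, define

$$\xi_g=m_j^{-1/2}\sum_{i\in g}(x_i-X),\qquad\zeta_j=n_j^{-1/2}\sum_{g\text{ of type }j}\xi_g .$$

The Gram matrix of the $\zeta_j$ is $\Sigma=I+\vartheta\vartheta^T/(N+h)$, so $I\preceq\Sigma\preceq2I$. Also $v^*=1/(2N)$ and $\hat\theta-X=\vartheta^T\zeta/(2N)$.

Let $t\ge1$. Hubs know all signals and play $y_t=(N+1)\hat\theta-\sum_ib_i(t)$. The contrasts among $x_0$ and the hub signals are known to everyone and orthogonal to each $\xi_g$. If $y_t-X$ has component $z$ along them, then so does every $b_i(t)-X$. This gives $z=-Nz$, so $z=0$. By symmetry, $y_t-X$ therefore lies in the span of the $\zeta_j$.

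Let $\Pi_t$ project orthogonally to $y_1-X,\dots,y_{t-1}-X$. Write

$$\Pi_t(y_t-X)=\mathbf u_t^T\zeta,\qquad\mathbf w_t=\Sigma\mathbf u_t .$$

These innovations are orthogonal, so $\mathbf u_s^T\mathbf w_t=0$ for $s\ne t$.

*The recursion.* The members of a clique $g$ share the same information: their own signals, the hub signals and the hubs' past actions. Differences of signals within $g$ are orthogonal to $\xi_g$ and to every $\zeta_j$, so they play no role. By (1) and symmetry, a member $i$ of a clique of type $j$ has

$$\Pi_t(b_i(t)-X)=\frac{\mathbf w_t[j]}{\sqrt{n_j}\,\sigma_{j,t}}\,\Pi_t\xi_g,\qquad\sigma_{j,t}=|\Pi_t\xi_g|^2 .$$

The contrast $\xi_g-\zeta_j/\sqrt{n_j}$ is orthogonal to all of $\zeta_0,\dots,\zeta_k$ and has variance $1-1/n_j$. Hence $\sigma_{j,t}=1-1/n_j+|\Pi_t\zeta_j|^2/n_j$, and $|\sigma_{j,t}-1|\le1/n_j$.

Subtract $X$ from the equation for $y_t$ and apply $\Pi_t$. In coordinates this gives

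$$(1+h)\mathbf u_t+\operatorname{diag}(m_j/\sigma_{j,t})\,\mathbf w_t\in\operatorname{span}(\vartheta,\mathbf u_1,\dots,\mathbf u_{t-1}).$$

Each $\mathbf w_s-\mathbf u_s$ is a multiple of $\vartheta$. By the choice of $m_j$,

$$\operatorname{diag}(1+h+m_j/\sigma_{j,t})=RA^{-1}(I+H_t),$$

where $H_t$ is diagonal and $|H_t[j]|\le\alpha_j/R+2/n_j\le3/(KLj')$. Therefore

$$(I+H_t)\mathbf w_t\in A\operatorname{span}(\vartheta,\mathbf w_1,\dots,\mathbf w_{t-1}). \tag{6}$$

*A single perturbation.* Summing over the finitely many $s$ with $\mathbf u_s\ne0$, define

$$\Psi=\sum_s\frac{H_s\mathbf w_s\mathbf u_s^T}{\mathbf u_s^T\mathbf w_s}.$$

Then $\Psi\mathbf w_s=H_s\mathbf w_s$ for all $s$. The $\mathbf u_s$ are $\Sigma$-orthogonal and $\Sigma\succeq I$. By Bessel's inequality, the squared norm of row $j$ of $\Psi$ is at most

$$\sum_s\frac{H_s[j]^2\,\mathbf w_s[j]^2}{\mathbf u_s^T\Sigma\mathbf u_s}\le\Big(\frac3{KLj'}\Big)^2\Sigma_{jj}\le\Big(\frac\eta{Lj'}\Big)^2 .$$

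So Lemma 4 applies. By (6) and induction, $\mathbf w_s\in\operatorname{span}(\hat A\vartheta,\dots,\hat A^s\vartheta)$.

Let $t\le k$ and write $\Pi_t(\hat\theta-X)=\mathbf r^T\zeta$. Then $\mathbf r-\vartheta/(2N)$ is a combination of the $\mathbf u_s$ with $s<t$. Since $\vartheta$ is an eigenvector of $\Sigma$, we get $\Sigma\mathbf r=c\,p(\hat A)\vartheta$ with $c\ge1/(2N)$, $p(0)=1$ and $\deg p<t$. Hence

$$\mathbf r^T\Sigma\mathbf r\ge\tfrac12\|\Sigma\mathbf r\|^2\ge\frac{\gamma^2}{16N}.$$

Knowing $\xi_g$ lowers this variance by $(\Sigma\mathbf r)[j]^2/(n_j\sigma_{j,t})\le(4/n_j)\,\mathbf r^T\Sigma\mathbf r$, which is at most half of it. Every firm other than the hubs thus has $|e_i(t)|^2\ge\gamma^2v^*/16>\varepsilon_0v^*$. ∎

## Appendix C: Proof of Theorem 3

*The network.* Choose a prime $q\in[k^5,2k^5]$, and put $n_j=\lceil qj'/\alpha_j\rceil$ and $\vartheta_j^2=n_jq(q-1)$. Lemma 4 applies to $\vartheta$ with $\Theta=q^2(q-1)$.

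Take $q$ groups, indexed by $\mathbb F_q$, of $M=\|\vartheta\|^2/q$ *collectors* each. All collectors are mutually adjacent. For each $0\le j\le k$ and each invertible affine map $\psi$ of $\mathbb F_q$, add $n_j\ge2$ *sources* of type $j$. They are adjacent exactly to the collectors in the groups $\psi(\{1,\dots,L\alpha_j\})$.

There are $\vartheta_j^2$ sources of type $j$, and each group sees a fraction $\phi_j=L\alpha_j/q$ of them. Sources and collectors each number $N/2$. We have $M\asymp Lq^2$, $N\asymp Lk^{15}$ and $\Delta\le3$.

Give weight $1/N$ to each edge between collectors, and let each source spread weight $1/2$ evenly over its edges. By symmetry each collector receives weight $1/2$ from sources. Let $D_1$ and $D_2$ be the contributions of these two kinds of edges to the sum on the right of (3), and let $g^\circ$ be the mean of $g$ over collectors. The sum of $(g_i-g^\circ)^2$ equals $2D_1$ over collectors. Comparing each source with its neighbors shows that it is at most $4D_2+4D_1$ over sources. Hence $\tau\le6$, and Theorem 1 proves claim 1.

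For claim 2, it suffices to show $T(\varepsilon_0)>k$ when $(1-\lambda)/2\le\omega\le1$ and $k$ is large.

*Collectors.* Let $X$ be the mean of the collector signals. Define

$$\zeta_j=\frac1{\vartheta_j}\sum_{i\text{ of type }j}(x_i-X),\qquad Y_{g,j}=\frac1{\phi_j\vartheta_j}\sum_{\substack{i\text{ of type }j\\ \text{seen by group }g}}(x_i-X).$$

The Gram matrix of the $\zeta_j$ is $\Sigma=I+2\vartheta\vartheta^T/N$, and $I\preceq\Sigma\preceq2I$. We have $v^*=1/N$ and $\hat\theta-X=\mathbf r^T\zeta$, where $\mathbf r=\vartheta/N$. The entries of $Y_g-\zeta$ are orthogonal to those of $\zeta$ and have Gram matrix $H=\operatorname{diag}(1/\phi_j-1)$. The average of $Y_g$ over groups is $\zeta$. By symmetry, $y_t-X=\mathbf y_t^T\zeta$ for some vector $\mathbf y_t$.

We claim that at each stage $t\ge1$ group $g$ plays

$$X+\mathbf u_t^TY_g+\mathbf c_t^T\zeta,\qquad\mathbf c_t\in C_t:=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_{t-1}), \tag{7}$$

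with coefficients independent of $g$. A source's action is a function of its signal and of past collector actions, so after stage 0 it tells its neighbors nothing new. By induction, the contrasts known to group $g$ are spanned by the contrasts of collector signals, the $x_i-X$ for adjacent sources, and the $\mathbf u_s^TY_{g'}$ for $s<t$ and all $g'$.

The affine maps that fix $g$ act transitively on the other groups. Averaging over them shows that the action of $g$ uses the other groups' past actions only through the $\mathbf u_s^T\zeta$. Contrasts of collector signals, and differences between adjacent sources of one type, are orthogonal to $Y_g$ and $\zeta$, so they drop out. This proves (7).

Put $\mathbf z_t=\mathbf y_t-\mathbf u_t-\mathbf c_t$. The residual $\mathbf z_t^T\zeta-\mathbf u_t^T(Y_g-\zeta)$ is orthogonal to $Y_g$ and to each $\mathbf u_s^T\zeta$ with $s<t$. Thus

$$\Sigma\mathbf z_t=H\mathbf u_t,\qquad\mathbf u_s^TH\mathbf u_t=0\quad(s<t). \tag{8}$$

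*Sources.* For a source $i$, the contrast $b_i(t)-X$ equals $\pi_i(x_i-X)$ plus a combination of past collector actions centered at $X$. Let $\tilde\imath$ be another source with the same type and neighbors. By symmetry $x_i-x_{\tilde\imath}$ is orthogonal to all collector actions, so $\pi_i=\langle e_i(t),x_i-x_{\tilde\imath}\rangle$. Hence $\pi_i^2\le2|e_i(t)|^2$, and $\pi_i$ depends only on the type of $i$ and on $t$.

From stage 1 on, each agent knows the signals of a whole group. Playing their mean is feasible, so $\mathcal E_t\le1/M$ and $\sum_i|e_i(t)|^2\le N/(\omega M)$. Writing $N^{-1}\sum_{\text{sources}}\pi_i(x_i-X)=\mathbf s_t^T\zeta$, we get

$$\|\mathbf s_t\|^2=N^{-2}\sum_i\pi_i^2\le\frac{2}{\omega MN}=\frac{4\|\mathbf r\|^2}{\omega M}. \tag{9}$$

The sum of the remaining parts of the sources' actions is invariant under all the symmetries above. Averaging over them shows that it equals $\mathbf c^T\zeta$ for some $\mathbf c\in C_t$. So $\bar b(t)-X$ has coordinates $\mathbf u_t/2+\mathbf s_t$ modulo $C_t$. Put $\mathbf m_t=(1-\omega)(\mathbf u_t/2+\mathbf s_t)$. Then (1) and (8) give

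$$\Sigma^{-1}H\mathbf u_t+\mathbf u_t-\mathbf m_t\in\omega\mathbf r+C_t. \tag{10}$$

The range of $\Sigma^{-1}-I$ is spanned by $\vartheta$, and $P:=(H+I)^{-1}=(L/q)A$. Therefore

$$\mathbf u_t-P\mathbf m_t\in A\big(\operatorname{span}(\vartheta)+C_t\big). \tag{11}$$

*Induction.* We show that $\operatorname{dist}(\mathbf r,C_t)\ge\gamma\|\mathbf r\|$ for $t\le k+1$. This is clear for $t=1$. Suppose that it holds for some $t\le k$. For $s\le t$, equation (10) and $\|H\|=q-1$ give

$$\omega\gamma\|\mathbf r\|\le q\|\mathbf u_s\|+\|\mathbf s_s\|.$$

Since $M\asymp Lq^2$, the bound (9) gives $\|\mathbf s_s\|\le\omega\gamma\|\mathbf r\|/(q+1)$ once $k$ is large in terms of $\lambda$. Hence $\mathbf u_s\ne0$, $\|\mathbf s_s\|\le\|\mathbf u_s\|$ and $\|P\mathbf m_s\|\le2\phi_k\|\mathbf u_s\|$. Define

$$\Psi=-\sum_{s\le t}\frac{P\mathbf m_s\,\mathbf u_s^TH}{\mathbf u_s^TH\mathbf u_s}.$$

By (8), $\Psi\mathbf u_s=-P\mathbf m_s$. The condition number of $H$ is at most $2Lk^2$. The inequalities of Cauchy–Schwarz and Bessel give, for large $k$,

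$$\|\Psi\|\le2\phi_k\sqrt{k\cdot2Lk^2}\le3(L/k)^{3/2}\le\eta/(Lk).$$

By (11), $C_{t+1}\subseteq\operatorname{span}(\hat A\vartheta,\dots,\hat A^t\vartheta)$, and Lemma 4 completes the induction.

Finally, $\mathbf u_t+\mathbf c_t\in C_{t+1}$. By (7), every collector $i$ at every stage $1\le t\le k$ has

$$|e_i(t)|^2\ge\|\mathbf r-\mathbf u_t-\mathbf c_t\|^2\ge\gamma^2v^*/2>\varepsilon_0v^*.$$

Since $N\asymp Lk^{15}$, we have $k>N^{1/16}$ for large $k$. ∎

## References

[1] C. Eksin, P. Molavi, A. Ribeiro, and A. Jadbabaie. Bayesian quadratic network game filters. arXiv:1302.0249, 2013.

[2] P. DeMarzo, D. Vayanos, and J. Zwiebel. Persuasion bias, social influence, and unidimensional opinions. *Quart. J. Econ.*, 2003.

[3] E. Mossel, N. Olsman, and O. Tamuz. Efficient Bayesian learning in social networks with Gaussian estimators. arXiv:1002.0747.

[4] S. Aaronson. The complexity of agreement. *STOC*, 2005.

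[5] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

[6] K. Dasaratha and K. He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116.

[7] P. Molavi, C. Eksin, A. Ribeiro, and A. Jadbabaie. Learning to coordinate in social networks. *Oper. Res.*, 2016.

[8] R. Radner. Team decision problems. *Ann. Math. Statist.*, 1962.

[9] T. Ui. Bayesian potentials and information structures: Team decision problems revisited. *Int. J. Econ. Theory*, 2009.

[10] T. Palfrey. Uncertainty resolution, private information aggregation and the Cournot competitive limit. *Rev. Econ. Stud.*, 1985.

[11] X. Vives. Aggregation of information in large Cournot markets. *Econometrica*, 1988.

[12] B. Oreshkin, M. Coates, and M. Rabbat. Optimization and analysis of distributed averaging with short node memory. *IEEE Trans. Signal Process.*, 2010.

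[13] S. Boyd, P. Diaconis, and L. Xiao. Fastest mixing Markov chain on a graph. *SIAM Rev.*, 2004.

[14] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

[15] R. Hanson. Disagreement is unpredictable. *Econ. Lett.*, 2002.

[16] M. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.

[17] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1991.

[19] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 1989.
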